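\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ck}{c_\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Short Proof of Convergence Rates for Langevin Monte Carlo\\ in the Nonconvex Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from $p^*\propto e^{-U}$ on $\R^d$ when $\nabla U$ is $L$-Lipschitz and is strongly monotone between points more than $R$ apart. Cheng, Chatterji, Abbasi-Yadkori, Bartlett and Jordan showed that accuracy $\eps$ in $1$-Wasserstein distance is reached after $\tO(e^{cLR^2}d/\eps^2)$ steps of overdamped Langevin MCMC, or $\tO(e^{cLR^2}\sqrt d/\eps)$ steps of underdamped Langevin MCMC. We give a short, self-contained proof of both bounds. Earlier coupling proofs for the underdamped dynamics change from reflection to synchronous coupling at large distances, and must reconcile the two regimes. Here the reflection stays on at all large distances, and contraction follows by adding two scalar drift inequalities. The underdamped theorem is recovered with its original algorithm and step size, and a larger step lowers its exponent from $18LR^2$ to $10LR^2$. The overdamped theorem is recovered with its original exponent, after a correction to the prefactor of its step size.
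\end{abstract}

\section{Introduction}

Our goal is to draw an approximate sample from
\[
p^*(x)\propto \exp(-U(x)),\qquad x\in\R^d,
\]
using evaluations of $\nabla U$. The potential $U$ is $L$-smooth. It need not be convex, but it behaves like an $m$-strongly convex function on scales larger than $R$ (Section~\ref{s:assumptions}). Two standard algorithms for this task discretize the overdamped and the underdamped Langevin diffusion. The subject of this paper is the following result of \citet{CCABJ}, whose precise forms are Theorems~\ref{t:over} and~\ref{t:under} below.

\begin{theorem}[informal]\label{t:informal}
For such a potential, the law of the iterate is within $\eps$ of $p^*$ in $W_1$ after $\tO(e^{cLR^2}d/\eps^2)$ steps of overdamped Langevin MCMC, and after $\tO(e^{cLR^2}\sqrt d/\eps)$ steps of underdamped Langevin MCMC, where $c$ is a numerical constant.
\end{theorem}

As in that paper, $\tO$ hides logarithms and factors polynomial in $L/m$, $1/m$, $R$ and $LR^2$.

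The underdamped bound is the hard part. Its original proof alternates between reflection coupling and timed periods of synchronous coupling. It needs a Lyapunov functional with memory and jumps, a second time grid for the switching, and eighth-moment estimates.

Our proof uses none of these. In the coordinates $(x,x+u)$, where $u$ is the velocity, the potential enters the dynamics only through a gradient step. That step is a contraction between distant points. Consequently an $\ell^1$-type distance already contracts at long range. Reflected noise contributes no It\^o correction to such a distance, so there is no reason to turn the reflection off. After a small change of slope at $R$, this distance fails to contract only on a set of radius $O(R)$, and adding a multiple of the error function compensates there. The whole contraction argument is in Sections~\ref{s:coupling}--\ref{s:proof}. A telescoping sum, using first moments only, transfers it to the algorithm.

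\paragraph{Related work:}
For strongly convex potentials, nonasymptotic bounds were proved by \citet{Dal} and \citet{DM} for the overdamped algorithm, and by \citet{CCBJ} for the underdamped one. The coordinates $(x,x+u)$ appear in the last paper. Reflection coupling is due to \citet{LR}. \citet{Eb} combined it with concave distance functions to prove contraction of the overdamped diffusion under assumptions like ours. Our overdamped argument is a version of his with an explicit function.

For the underdamped diffusion, \citet{EGZ} introduced three devices that we use: reflection along a combination of the position and velocity differences, a Lipschitz approximation of that coupling, and a concave function, with Gaussian-type derivative, of a weighted $\ell^1$ distance. Their rate is exponential in $d$. Our distance $r_t$ in Eq.~\eqref{e:V} is the adaptation of theirs made by \citet{CCABJ}.

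The closest result to our Proposition~\ref{p:under} is the dimension-free contraction theorem of \citet[Theorem~5]{Sch}. She couples synchronously at large distances and glues a twisted Euclidean norm to the $\ell^1$ distance. Her explicit bound on the exponent involves the condition number as well as $LR^2$, so it does not directly give Theorem~\ref{t:under}. A change to synchronous coupling at large distances is also made by \citet{KRTY}, by \citet{CM} and \citet{SW} in discrete time, and recently by \citet{HN}. What is new here is the piecewise linear distance of Section~\ref{s:lyapunov}, which makes the change unnecessary. Adding a bounded concave function to a function that contracts at infinity is familiar from Harris-type theorems \citep{EGZH}. The telescoping argument is standard in the perturbation theory of Markov chains \citep{RS}.

A different approach starts from a log-Sobolev inequality and uses hypocoercivity \citep{Ma,Zh}. We need no functional inequality, only basic stochastic calculus and the invariance of the Gibbs measure.

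\section{Notation, definitions and assumptions}

The Euclidean norm is written $|\cdot|$. For a scalar It\^o process $X_t$, we write $\D X_t$ for its drift, that is, the coefficient of $dt$ in $dX_t$. Drift inequalities hold for almost every $t$. The stochastic integrals below have bounded integrands, so they are martingales.

\subsection{Assumptions on the potential $U$}\label{s:assumptions}

We make the same assumptions as \citet{CCABJ}. There are constants $L,m,R>0$ such that:
\begin{enumerate}
\item[(A1)] $U\in C^1(\R^d)$, and $|\nabla U(x)-\nabla U(y)|\le L|x-y|$ for all $x,y$.
\item[(A2)] $\nabla U(0)=0$.
\item[(A3)] $\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge m|x-y|^2$ whenever $|x-y|>R$.
\end{enumerate}
Throughout we write
\[
\kappa:=L/m\ge1,\qquad H:=LR^2,\qquad M:=R+\sqrt{d/m}.
\]
Both contraction proofs use the rescaled error function
\begin{equation}\label{e:f}
f(r):=\int_0^r e^{-L\xi^2/4}\,d\xi,
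\qquad\text{for which}\qquad
f''(r)=-\frac{Lr}{2}f'(r),\qquad 0\le f(r)\le\min\{r,\sqrt{\pi/L}\}.
\end{equation}

\subsection{Coupling and Wasserstein distance}

For laws $\nu,\nu'$ with finite first moments on a normed space, $W_1(\nu,\nu')$ is the infimum of $\E\|X-X'\|$ over all pairs with $X\sim\nu$ and $X'\sim\nu'$. On $\R^d$ we use the Euclidean norm. On the position--velocity space $\R^{2d}$ we use
\[
\|(x,u)\|:=|x|+|x+u|,
\]
which dominates both $|x|$ and $|u|$. For $K\ge1$ and $\lambda>0$, we call a Markov semigroup $(P_t)$ \emph{$(K,\lambda)$-contractive} if
\[
W_1(\nu P_t,\nu'P_t)\le Ke^{-\lambda t}\,W_1(\nu,\nu')\qquad\text{for all }\nu,\nu'\text{ and }t\ge0.
\]
By Kantorovich duality, it suffices to check this for point masses.

\section{Overdamped Langevin diffusion}

The overdamped diffusion
\begin{equation}\label{e:over}
dy_t=-\nabla U(y_t)\,dt+\sqrt2\,dB_t
\end{equation}
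leaves $p^*$ invariant. Freezing the gradient during each step of length $\delta$ gives the first algorithm.

\paragraph{Algorithm 1 (overdamped Langevin MCMC).}
Start at $x_0=x^{(0)}$. For $i=0,\dots,n-1$, draw $x_{(i+1)\delta}\sim\mathcal N\big(x_{i\delta}-\delta\nabla U(x_{i\delta}),\,2\delta I\big)$.

\begin{theorem}\label{t:over}
Suppose that $m\ge e^{-H/2}/R^2$, $0<\eps\le dR^2/\sqrt{d/m+R^2}$ and $|x^{(0)}|\le R$. Put $h:=1+H$. If
\[
0<\delta\le\frac{\eps^2e^{-H}}{2^{24}h^6d}
\qquad\text{and}\qquad
n\ge\frac{48h^2e^{H/2}}{L\delta}\,\log\frac{24\sqrt h\,M}{\eps},
\]
then the law $p_{n\delta}$ of $x_{n\delta}$ in Algorithm~1 satisfies $W_1(p_{n\delta},p^*)\le\eps$. With the largest allowed step, $n=\tO(e^{3LR^2/2}d/\eps^2)$ iterations suffice.
\end{theorem}

The hypotheses and the $\tO$ iteration count are those of \citet[Theorem~2]{CCABJ}. The condition on $m$ can always be met by enlarging $R$ until $H\ge\max\{1,2\log\kappa\}$, at a cost polynomial in $\kappa$. The proof is in Appendix~\ref{a:over}.

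\begin{remark}
The step size printed in that theorem is $\eps^2e^{-H}/(2^{10}R^2d)$. Theorem~\ref{t:over} covers it when $R\ge2^7h^3$. Some change of prefactor is unavoidable, because the printed step does not scale correctly with length. Take $d=1$, $R=10^{-3}$, $U(x)=x^2/(2R^2)$, $L=m=R^{-2}$, $\eps=R/2$ and $x^{(0)}=0$. All the hypotheses hold, and the printed step is $\delta=2^{-12}/e$. For every $n\ge1$, the iterate is a centered Gaussian of variance at least $2\delta$. Testing against $|x|$ gives $W_1(p_{n\delta},p^*)\ge\sqrt{2/\pi}\,(\sqrt{2\delta}-R)>\eps$. We have therefore replaced $2^{10}R^2$ by the scale-free factor $2^{24}h^6$, which we do not claim is optimal.
\end{remark}

\section{Underdamped Langevin diffusion}

We keep the parameters of \citet{CCABJ}. Set
\[
\ck:=\frac1{1000\kappa},\qquad a:=\frac{\ck}{L},\qquad \mu:=\frac{am}{4}=\frac{\ck}{4\kappa}.
\]
The underdamped diffusion is
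\begin{equation}\label{e:under}
dy_t=v_t\,dt,\qquad dv_t=-2v_t\,dt-a\nabla U(y_t)\,dt+2\sqrt a\,dB_t.
\end{equation}
It leaves $p^*\otimes\mathcal N(0,aI)$ invariant \citep[Proposition~6.1]{Pav}.

\paragraph{Algorithm 2 (underdamped Langevin MCMC).}
Start at $(x_0,u_0)=(x^{(0)},0)$. For $i=0,\dots,n-1$, obtain $(x_{(i+1)\delta},u_{(i+1)\delta})$ by solving
\[
dx_t=u_t\,dt,\qquad du_t=-2u_t\,dt-a\nabla U(x_{i\delta})\,dt+2\sqrt a\,dB_t
\]
over $[i\delta,(i+1)\delta]$. This equation is linear, so each step is one Gaussian draw.

\begin{theorem}\label{t:under}
Suppose that $0<\eps\le dR^2/\sqrt{d/m+R^2}$ and $|x^{(0)}|\le R$. If
\[
0<\delta\le\frac{\eps\,e^{-8H}}{2^{18}\kappa M}
\qquad\text{and}\qquad
n\ge\frac{2^{15}\kappa^2e^{2H}}{\delta}\,\log\frac{72e^{2H}M}{\eps},
\]
then the law $p_{n\delta}$ of $x_{n\delta}$ in Algorithm~2 satisfies $W_1(p_{n\delta},p^*)\le\eps$. With the largest allowed step, $n=\tO(e^{10LR^2}\sqrt d/\eps)$ iterations suffice.
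\end{theorem}

This contains \citet[Theorem~3]{CCABJ}, without its lower bounds on $m$ and $LR^2$. The step size there is $\delta=2^{-35}e^{-12H}\eps/(M\max\{H,\kappa\})$, which is in our range. For that step, the factors in front of the logarithm in the iteration count are
\[
2^{50}\kappa^2\max\{H,\kappa\}\,e^{14H}\frac M\eps\quad\text{here},
\qquad
2^{60}\kappa\max\{H,\kappa\}^2\,e^{18H}\frac M\eps\quad\text{there}.
\]

The main step is the following statement about the exact diffusion, which we prove in the rest of this section. Theorem~\ref{t:under} is deduced from it in Appendix~\ref{a:under}.

\begin{proposition}\label{p:under}
The semigroup of Eq.~\eqref{e:under} is $(K,\lambda)$-contractive with $K=6e^{2H}$ and $\lambda=\mu/K$.
\end{proposition}

\subsection{A coupling construction}\label{s:coupling}

We couple two solutions $(x_t,u_t)$ and $(y_t,v_t)$ of Eq.~\eqref{e:under} with deterministic starting points. Write
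\[
z_t:=x_t-y_t,\qquad Q_t:=z_t+u_t-v_t,\qquad G_t:=z_t-a\big(\nabla U(x_t)-\nabla U(y_t)\big).
\]
We would like to reflect the noise along $Q_t$, but that direction is undefined when $Q_t=0$. We therefore reflect in one more dimension. Fix $\eta\in(0,1]$, which will tend to zero at the end. Let $\mathbf B_t$ be a Brownian motion in $\R^{d+1}$, and set
\[
\ell_t:=\sqrt{|Q_t|^2+\eta^2},\qquad
\gamma_t:=\frac{(Q_t,\eta)}{\ell_t}\in\R^{d+1},\qquad
d\mathbf B'_t:=(I-2\gamma_t\gamma_t^{\top})\,d\mathbf B_t.
\]
Drive $(x_t,u_t)$ by the first $d$ coordinates of $\mathbf B$, and $(y_t,v_t)$ by those of $\mathbf B'$. The joint equation has globally Lipschitz coefficients, so it has a unique strong solution. Since $|\gamma_t|=1$, L\'evy's characterization shows that $\mathbf B'$ and $\omega_t:=\int_0^t\langle\gamma,d\mathbf B\rangle$ are Brownian motions. Thus both processes have the correct law, and subtracting their equations gives
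\begin{equation}\label{e:diff}
dz_t=(Q_t-z_t)\,dt,\qquad dQ_t=(G_t-Q_t)\,dt+4\sqrt a\,\frac{Q_t}{\ell_t}\,d\omega_t.
\end{equation}

We follow only two scalars, the length of $z_t$ and a smoothed length of $Q_t$:
\[
s_t:=|z_t|,\qquad q_t:=\sqrt{|Q_t|^2+\eta^6}.
\]
We drop the subscript $t$ when convenient. The symbol $O(\eta)$ stands for a term of size at most $C\eta$, where $C$ depends only on $L$, $m$ and $R$.

\begin{lemma}\label{l:scalar}
\begin{enumerate}
\item[(i)] Always $|G|\le(1+\ck)s$. If $s>R$, then $|G|\le(1-2\mu)s$.
\item[(ii)] The process $s$ is locally Lipschitz in time, and $\dot s\le q-s$.
\item[(iii)] We have $\D q\le|G|-q+O(\eta)$. The martingale part of $dq$ is $4\sqrt a\,\chi\,d\omega$, where $0\le\chi\le1$ and $\chi^2q\ge q-2\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from (A1). For $s>R$, expand the square and use (A1), (A3) and $\ck^2\le am$:
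\[
|G|^2\le(1-2am+\ck^2)s^2\le(1-4\mu)s^2\le(1-2\mu)^2s^2.
\]

(ii) The first equation in~\eqref{e:diff} gives $\dot s\le|Q|-s$, and $|Q|\le q$.

(iii) By It\^o's formula,
\[
dq=\left(\frac{\langle Q,G\rangle}{q}-\frac{|Q|^2}{q}+\frac{8a\,|Q|^2\eta^6}{\ell^2q^3}\right)dt+4\sqrt a\,\chi\,d\omega,
\qquad \chi:=\frac{|Q|^2}{q\ell}.
\]
Note that $|Q|\le q\le\ell$, $q\ge\eta^3$ and $\ell\ge\eta$. The three drift terms are therefore at most $|G|$, $-q+\eta^3$ and $8a\eta$, respectively. Also $1\ge\chi\ge1-\eta^2/\ell^2$, so $(1-\chi^2)q\le2\eta^2q/\ell^2\le2\eta$.
\end{proof}

\subsection{Lyapunov function}\label{s:lyapunov}

Define two distances and combine them:
\begin{equation}\label{e:V}
\begin{gathered}
\rho:=q+(1-\mu)s-2\ck\min\{s,R\},\qquad r:=q+(1+2\ck)s,\\
V:=\rho+4e^{2H}f(r).
\end{gathered}
\end{equation}
Since $4\mu\le\ck\le10^{-3}$ and $0\le f(r)\le r$, we have, with $K=6e^{2H}$,
\begin{equation}\label{e:sandwich}
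0.99\,(q+s)\le V\le0.99\,K(q+s).
\end{equation}

The term $-2\ck\min\{s,R\}$ is what keeps $\kappa$ out of the exponent. Without it, the drift of $\rho$ could be positive for $s\le R$ and $q$ as large as a multiple of $\kappa R$. With it, the failure of contraction is confined to $q<2R$, where $f'(r)$ is not too small.

\subsection{Proof of the contraction}\label{s:proof}

\begin{proof}[Proof of Proposition~\ref{p:under}]
\textbf{Step 1: the drift of $\rho$.}
As a function of $s$, the distance $\rho$ is piecewise linear. Its slope is $1-\mu$ for $s>R$ and $1-\mu-2\ck$ for $s\le R$. The chain rule holds almost everywhere in time, because $\dot s=0$ at almost every time when $s=R$. Both slopes are positive, so we may substitute the bounds of Lemma~\ref{l:scalar}. Up to $O(\eta)$, they give
\begin{align*}
s>R:\quad \D\rho&\le(1-2\mu)s-q+(1-\mu)(q-s)=-\mu(q+s),\\
s\le R:\quad \D\rho&\le(1+\ck)s-q+(1-\mu-2\ck)(q-s)=-\mu(q+s)+(3\ck+2\mu)s-2\ck q.
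\end{align*}
As $2\mu\le\ck/2$, in both cases
\begin{equation}\label{e:far}
\D\rho\le-\mu(q+s)+\ck\big(\tfrac72s-2q\big)\ind{s\le R}+O(\eta).
\end{equation}

\textbf{Step 2: the drift of $f(r)$.}
By Lemma~\ref{l:scalar} again,
\[
\D r\le(1+\ck)s-q+(1+2\ck)(q-s)+O(\eta)=2\ck q-\ck s+O(\eta).
\]
By Eq.~\eqref{e:f}, $aL=\ck$ and $r\ge q$, the second-order term in It\^o's formula for $f(r)$ is
\[
8a\chi^2f''(r)=-4\ck\chi^2r\,f'(r)\le-4\ck(q-2\eta)f'(r).
\]
This outweighs the contribution $2\ck q\,f'(r)$ of $\D r$. Hence, everywhere,
\begin{equation}\label{e:near}
\D f(r)\le-\ck s\,e^{-Lr^2/4}+O(\eta).
\end{equation}

\textbf{Step 3: adding the two.}
The middle term in Eq.~\eqref{e:far} is at most $4\ck s$, and it is positive only if $s\le R$ and $q\le\frac74R$. In that case $r\le2.752R\le\sqrt8\,R$, so $e^{-Lr^2/4}\ge e^{-2H}$. Adding $4e^{2H}$ times Eq.~\eqref{e:near} therefore cancels it. By Eq.~\eqref{e:sandwich},
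\[
\D V\le-\mu(q+s)+O(\eta)\le-\lambda V+O(\eta),
\]
and so $\E V_t\le e^{-\lambda t}V_0+O(\eta)$. The sum $q_t+s_t$ differs from $\|(x_t,u_t)-(y_t,v_t)\|=|z_t|+|Q_t|$ by at most $\eta$. Using Eq.~\eqref{e:sandwich} once more,
\[
\E\|(x_t,u_t)-(y_t,v_t)\|\le Ke^{-\lambda t}\|(x_0,u_0)-(y_0,v_0)\|+O(\eta).
\]
The left side bounds the $W_1$ distance between two laws that do not depend on $\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Discussion}

The proof of Proposition~\ref{p:under} uses the potential only through Lemma~\ref{l:scalar}(i). It therefore applies unchanged to a non-gradient force satisfying the inequalities in (A1) and (A3). It does rely on $a$ being small, which corresponds to high friction, and it gives no information at low friction. We have not optimized the numerical constants or the polynomial factors in either theorem.

\appendix
\section*{Appendix}

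Appendix~\ref{a:common} contains two lemmas used for both algorithms. Appendices~\ref{a:over} and~\ref{a:under} prove Theorems~\ref{t:over} and~\ref{t:under}, and are independent of each other. In both, the hypothesis $\eps\le dR^2/\sqrt{d/m+R^2}$ is used only through its consequences
\begin{equation}\label{e:eps}
\eps\le R^2\sqrt{dm}\le HM
\qquad\text{and}\qquad
\eps M\le\sqrt2\,dR^2.
\end{equation}

\section{Bounding moments and discretization error}\label{a:common}

\begin{lemma}\label{l:moment}
If $y\sim p^*$, then $\E|y|\le M$.
\end{lemma}

\begin{proof}
The Lipschitz vector field $F(y):=(1-R/|y|)_+\,y$ has $\operatorname{div}F\le d$. By (A2) and (A3), $\langle F(y),\nabla U(y)\rangle\ge m(|y|-R)_+^2$. The same assumptions give $p^*$ Gaussian tails, so we may integrate by parts:
\[
m\,\E(|y|-R)_+^2\le\E\langle F(y),\nabla U(y)\rangle=\E\operatorname{div}F(y)\le d.
\]
Jensen's inequality gives the claim.
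\end{proof}

Given a semigroup $(P_t)$ and a law $\nu$, let $S(\nu):=\sup_{t\ge0}\int\|\xi\|\,(\nu P_t)(d\xi)$.

\begin{lemma}\label{l:telescope}
Let $(P_t)$ be $(K,\lambda)$-contractive with invariant law $\nu^*$, and let $\widehat P$ be a Markov kernel. Let $0<\delta\le1/\lambda$ and $0\le b\le D$. Suppose that $\nu_0$ and $\nu^*$ have first moments at most $D$, and that
\[
W_1(\nu\widehat P,\nu P_\delta)\le\lambda\delta b\qquad\text{whenever}\qquad S(\nu)\le5K^2D.
\]
Then $\nu_n:=\nu_0\widehat P^{\,n}$ satisfies $W_1(\nu_n,\nu^*)\le2K(De^{-\lambda n\delta}+b)$ for every $n\ge0$.
\end{lemma}

\begin{proof}
Suppose that the claim holds for all $k<n$. For these $k$ we have $W_1(\nu_k,\nu^*)\le4KD$. Hence $W_1(\nu_kP_t,\nu^*)\le4K^2D$ for all $t$, and $S(\nu_k)\le5K^2D$. The triangle inequality and contractivity now give
\begin{align*}
W_1(\nu_n,\nu^*)
&\le W_1(\nu_0P_{n\delta},\nu^*)+\sum_{k=0}^{n-1}W_1\big(\nu_k\widehat PP_{(n-k-1)\delta},\ \nu_kP_\delta P_{(n-k-1)\delta}\big)\\
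&\le2KDe^{-\lambda n\delta}+\frac{K\lambda\delta b}{1-e^{-\lambda\delta}}.
\end{align*}
Since $1-e^{-\lambda\delta}\ge\lambda\delta/2$, the claim holds for $n$.
\end{proof}

\section{Proofs for overdamped Langevin Monte Carlo}\label{a:over}

Recall that $h=1+H$. To reach the exponent $3H/2$, we need a contraction estimate whose prefactor is polynomial in $h$.

\begin{proposition}\label{p:over}
If $m\ge e^{-H/2}/R^2$, then the semigroup of Eq.~\eqref{e:over} is $(K,\lambda)$-contractive with $K=6\sqrt h$ and $\lambda=Le^{-H/2}/(48h^2)$.
\end{proposition}

\begin{proof}
Take two solutions $x_t,y_t$ with distinct deterministic starting points. Let $r_t:=|x_t-y_t|$, and let $w(t)$ be the $W_1$ distance between their laws.

\textbf{Step 1: exponential decay.}
Reflect the noise along $x_t-y_t$ until the solutions meet, and let them move together afterwards. Before they meet, It\^o's formula gives $dr=(\D r)\,dt+\sqrt8\,d\omega$ for a scalar Brownian motion $\omega$, where $\D r=-\langle x-y,\nabla U(x)-\nabla U(y)\rangle/r$. Thus $\D r\le Lr$ always, and $\D r\le-mr$ when $r>R$. By Eq.~\eqref{e:f},
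\begin{equation}\label{e:overf}
\D f(r)\le Lr f'(r)+4f''(r)=-Lr\,e^{-Lr^2/4}.
\end{equation}
Set $A:=4e^{H/4}$, $N:=2A/\sqrt L$, and
\[
\psi(r):=r+N(1-e^{-r/N}),\qquad V:=\psi(r)+Af(r).
\]
Since $1\le\psi'\le2$ and $m\le L$,
\[
\D\psi(r)\le-mr+3Lr\,\ind{r\le R}-\frac4Ne^{-r/N}.
\]
Adding $A$ times Eq.~\eqref{e:overf} cancels the middle term. Both $m$ and $4/N^2=Le^{-H/2}/16$ are at least $3h\lambda$. Moreover $V\le2r+N\le3(r+Ne^{-r/N})$. Therefore
\[
\D V\le-3h\lambda\,(r+Ne^{-r/N})\le-h\lambda V.
\]
As $r\le V\le6e^{H/4}r$, we obtain $w(t)\le6e^{H/4-h\lambda t}r_0$.

\textbf{Step 2: a bound uniform in time.}
Now reflect only until the first time $\tau$ at which $r_t\notin(0,R)$, and use identical noise afterwards. After $\tau$, a zero distance stays zero, and by (A3) a distance larger than $R$ decreases. Hence $r_t\le r_{t\wedge\tau}$. If $r_0\ge R$, this gives $w(t)\le r_0$. If $r_0<R$, the concavity of $f$ and Eq.~\eqref{e:overf} give
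\[
w(t)\le\E\,r_{t\wedge\tau}\le\frac R{f(R)}\,\E f(r_{t\wedge\tau})\le\frac R{f(R)}\,r_0.
\]
Since $f(R)\ge f(R/\sqrt h)\ge e^{-1/4}R/\sqrt h$, in both cases $w(t)\le2\sqrt h\,r_0$.

\textbf{Step 3: interpolation.}
We have $\min\{1,\xi\}\le\xi^{1/h}$ for $\xi\ge0$, and $3e^{H/4}\le3^h$. So the two bounds give
\[
w(t)\le2\sqrt h\,\min\{1,3e^{H/4-h\lambda t}\}\,r_0\le6\sqrt h\,e^{-\lambda t}r_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:over}]
We apply Lemma~\ref{l:telescope} with $K,\lambda$ from Proposition~\ref{p:over}, with $\widehat P$ one step of Algorithm~1, and with $D=M$ and $b=\eps/(24h)$. The moment conditions follow from $|x^{(0)}|\le R$ and Lemma~\ref{l:moment}. By Eq.~\eqref{e:eps}, $b\le D$ and $\lambda\delta\le L\delta\le H^2/h^6\le1$.

Let $S(\nu)\le5K^2D=180hM$. Start the algorithm and the diffusion at the same point $y_0\sim\nu$, with the same noise. Then $|x_\delta-y_\delta|\le L\int_0^\delta|y_t-y_0|\,dt$. By (A1) and (A2), $\E|y_t-y_0|\le\sqrt{2td}+tLS(\nu)$. Hence
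\[
W_1(\nu\widehat P,\nu P_\delta)\le L\delta\sqrt{\delta d}\left(1+\frac{90hLM\sqrt{\delta d}}{d}\right).
\]
The condition on the step size reads $\sqrt{\delta d}\le2^{-12}h^{-3}e^{-H/2}\eps$. Together with $\eps M\le\sqrt2\,dR^2$, it shows that the bracket is at most $2$. The right side is then at most $2^{-11}L\delta h^{-3}e^{-H/2}\eps\le\lambda\delta b$, as required. Lemma~\ref{l:telescope} gives
\[
W_1(p_{n\delta},p^*)\le12\sqrt h\,Me^{-\lambda n\delta}+\frac\eps2,
\]
and the first term is at most $\eps/2$ by the condition on $n$.
\end{proof}

\section{Proofs for underdamped Langevin Monte Carlo}\label{a:under}

\begin{proof}[Proof of Theorem~\ref{t:under}]
We apply Lemma~\ref{l:telescope} with $K=6e^{2H}$ and $\lambda=\mu/K=e^{-2H}/(24000\kappa^2)$ from Proposition~\ref{p:under}, with $\widehat P$ one step of Algorithm~2, and with $D=3M$ and $b=30\kappa K^3M\delta$. The initial point has norm at most $2R$. By Lemma~\ref{l:moment}, the invariant law has first moment at most $2M+\sqrt{ad}\le3M$. By Eq.~\eqref{e:eps}, $\eps/M\le H\le e^{2H}$, so $\delta\le2^{-18}e^{-6H}/\kappa$. This gives $b\le D$ and $\lambda\delta\le1$.

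Let $S(\nu)\le5K^2D$. Start the algorithm $(x_t,u_t)$ and the diffusion $(y_t,v_t)$ at the same point, drawn from $\nu$, with the same noise. On $[0,\delta]$, the differences $z=x-y$ and $Q=z+u-v$ satisfy
\[
\dot z=Q-z,\qquad \dot Q=z-Q+a\big(\nabla U(y_t)-\nabla U(y_0)\big).
\]
Hence $\frac d{dt}(|z|+|Q|)\le\ck|y_t-y_0|$. Since $\dot y=v$ and $|v|\le\|(y,v)\|$, we have $\E|y_t-y_0|\le tS(\nu)$. Integrating, and using $\ck=4\kappa K\lambda$, we get
\[
W_1(\nu\widehat P,\nu P_\delta)\le\frac{\ck\delta^2}{2}\cdot15K^2M=\lambda\delta b.
\]
Projection onto the position does not increase $W_1$, so Lemma~\ref{l:telescope} gives
\[
W_1(p_{n\delta},p^*)\le36e^{2H}Me^{-\lambda n\delta}+2^{17}\kappa e^{8H}M\delta.
\]
By the conditions on $n$ and $\delta$, each term is at most $\eps/2$.
\end{proof}

\end{document}
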